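\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\rr}{\mathbb R}
\newcommand{\rd}{\rr^d}
\newcommand{\dom}{\mathcal F}
\newcommand{\FR}{F^{\mathcal R}}
\newcommand{\FS}{F^{\sharp}}
\newcommand{\lfp}{\operatorname{lfp}}

\title{Semi-definite relaxation and policy iteration\\
for quadratic templates, from a single inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main results of Adj\'e, Gaubert and Goubault on
the analysis of affine programs with finitely many quadratic templates: Shor's
relaxation gives a safe abstract semantics, evaluated by semi-definite
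programming, and policy iteration produces a strictly decreasing sequence of
its postfixpoints. The proof rests on one pointwise inequality between
quadratic functions, and uses only compactness and Tarski's theorem. The
statement on policy iteration assumes that the closure step of the algorithm is
computed by Shor's relaxation, as those authors do in practice, or is omitted.
A one-variable example shows that strict decrease fails if the exact hull is
used instead.
\end{abstract}

\section{Introduction}

Adj\'e, Gaubert and Goubault~\cite{AGG12} compute numerical invariants of a
program by bounding, at each control point, finitely many quadratic functions
called templates. They state as their main result that Shor's relaxation safely
over-approximates the abstract semantics \cite[Theorem~3.13]{AGG12}. They then
show that policy iteration on the relaxed semantics yields a decreasing sequence
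of invariants \cite[Theorem~4.3]{AGG12}. We prove both theorems from scratch.

The idea can be seen on the following program, with the templates $x$, $-x$
and $x^2$.
\begin{center}
\fbox{\begin{tabular}{l}
\texttt{x = [0,2]; [1]}\\
\texttt{if (x-1 <= 0) \{ [2] \}}
\end{tabular}}
\end{center}
At point~1 the templates are bounded by $2$, $0$ and $4$. To bound a function
$f$ at point~2, we look for an inequality
\[
f(x)\le c+\lambda_1x+\lambda_2(-x)+\lambda_3x^2+\mu(x-1)
\qquad\text{for all }x\in\rr,
\]
with $\lambda_1,\lambda_2,\lambda_3,\mu\ge0$. It certifies the bound
$c+2\lambda_1+4\lambda_3$. The inequality itself does not mention the bounds at
point~1, so it can be reused when they change. Such a certificate is at once a
safety proof, a feasible point of a semi-definite program, and a component of a
policy.

\paragraph{Contributions of the paper}
We derive both theorems from this inequality. Evaluating it at a feasible point
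gives safety, and homogenizing it gives the semi-definite program
(Section~\ref{sec:quad}). Evaluating it at a strictly feasible point gives the
selection of policies, and substituting it into itself handles the closure step
(Section~\ref{sec:solve}). Assignments, tests and closure are instances of one
construction. The formula with Moore--Penrose inverses by which \cite{AGG12}
evaluates a policy is not needed, and its appendix on convex analysis reduces to
minimizing a linear function on a compact set.

The gain is unevenly distributed. Safety is weak Lagrange duality in every proof
that we know, including this one, and for it we claim only a shorter
presentation. Most of the saving comes from using the same object for the
relaxation and for the iteration.

One point of the second theorem needs care. The algorithm of \cite{AGG12}
applies a closure to each iterate. It is printed as the exact hull, the text
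replaces it in practice by its Shor relaxation, and the printed proof argues as
if there were no closure. We prove the theorem with the relaxed closure and with
no closure (Theorem~\ref{thm:pi}). With the exact hull, its assertion of strict
decrease is false, already for the program above (Proposition~\ref{prop:exact}).

\paragraph{Related work}
The domain, the relaxed semantics and the algorithm are those of~\cite{AGG12}.
They belong to abstract interpretation~\cite{CC77}, and extend linear
templates~\cite{SSM05} and the policy iteration of \cite{CGG05,GGTZ07}, from
which the descent argument comes. The survey~\cite{GSA12} compares this iteration
with the ascending one; see~\cite{MS26} for recent work on the latter.

Our certificates are the multipliers of Shor's relaxation \cite{Sho87,BTN01} and
of the S-procedure~\cite{PT07}, and their matrix form is classical.
Cousot~\cite{Cou05} used them in program analysis. The closest later works are
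that of Adj\'e~\cite{Adj15}, who treats general finite template domains by
Lagrange duality and gives conditions for convergence to a fixpoint, and that of
Adj\'e, Garoche and Magron~\cite{AGM15} on one-loop polynomial programs. The
latter already define the relaxed semantics by positivity certificates and take
optimal solutions as policies. Formula~\eqref{eq:env} below is essentially
\cite[Lemma~3.10]{AGG12}, which we move to the start of the argument, and the
estimate in Lemma~\ref{lem:sel} is the usual Slater bound, found in the appendix
of the same paper. Both are proved here. We know of no earlier statement of
Lemma~\ref{lem:clo} or Proposition~\ref{prop:exact}.

\section{Sub-level sets and support functions}

Let $P$ be a finite set of \emph{quadratic} functions on $\rd$, by which we mean
polynomials of degree at most two. Let $\dom$ be the complete lattice of maps
$P\to\rr\cup\{\pm\infty\}$, ordered pointwise. For $u\in\dom$ and
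$X\subseteq\rd$, put
\[
u^\star=\{x\in\rd\mid q(x)\le u(q)\ \ \forall q\in P\},
\qquad X^\dagger(p)=\sup_{x\in X}p(x).
\]
By definition, $X\subseteq u^\star$ if and only if $X^\dagger\le u$. The
\emph{exact hull} of $u$ is $(u^\star)^\dagger$. Operations and order extend
componentwise to $\dom^n$, and $v<w$ means $v\le w$ and $v\ne w$.

We call $u\in\dom$ \emph{proper} if it does not take the value $-\infty$. This
holds whenever $u^\star\neq\emptyset$. We set $0\cdot(\pm\infty)=0$. The sum
$\infty-\infty$ may be fixed to be $+\infty$ or $-\infty$; the proofs work with
either choice.

A \emph{postfixpoint} of a map $G$ is an element $v$ with $G(v)\le v$. We use
Tarski's theorem~\cite{Tar55} in the following form: \emph{a monotone self-map
$G$ of a complete lattice has a least fixpoint $\lfp G$, which is below every
postfixpoint of $G$.}

\section{Quadratic templates}\label{sec:quad}

\subsection{Shor's relaxation through certificates}

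Let $f$ and $r$ be quadratic and let $u\in\dom$. The relaxation used in
\cite[(3.12)]{AGG12} for the supremum of $f$ on $u^\star\cap\{r\le0\}$ is
\begin{equation}\label{eq:def}
R_{f,r}(u)=\inf_{\lambda\in\rr_+^P,\ \mu\in\rr_+}\ \sup_{x\in\rd}
\Big(f(x)+\sum_{q\in P}\lambda(q)\big(u(q)-q(x)\big)-\mu r(x)\Big).
\end{equation}
If $u(q)=-\infty$ for some $q$, then $R_{f,r}(u)=-\infty$: take $\lambda$
positive at $q$ and zero elsewhere.

\begin{defi}
A \emph{certificate} for $(f,r)$ is a triple $\ell=(c,\lambda,\mu)$, with
$c\in\rr\cup\{+\infty\}$, $\lambda\in\rr_+^P$ and $\mu\in\rr_+$, such that
\begin{equation}\label{eq:cert}
f\le c+\sum_{q\in P}\lambda(q)\,q+\mu r\qquad\text{on }\rd.
\end{equation}
Its \emph{value} at $u\in\dom$ is $\ell(u)=c+\sum_{q}\lambda(q)u(q)$.
\end{defi}

For fixed $\lambda$ and $\mu$, the least $c$ allowed by~\eqref{eq:cert} is
$\sup(f-\sum_q\lambda(q)q-\mu r)$. So for proper $u$, \eqref{eq:def} reads
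\begin{equation}\label{eq:env}
R_{f,r}(u)=\inf\{\ell(u)\mid \ell\text{ is a certificate for }(f,r)\}.
\end{equation}
Each map $u\mapsto\ell(u)$ is monotone, and $R_{f,r}$ is $-\infty$ at improper
arguments. Hence, on all of $\dom$, the map $R_{f,r}$ is monotone and lies below
the value of every certificate.

For $g(x)=x^TAx+b^Tx+\gamma$ with $A$ symmetric, put
\[
M(g)=\begin{pmatrix}\gamma&b^T/2\\ b/2&A\end{pmatrix}.
\]

\begin{lem}\label{lem:shor}
Let $f,r$ be quadratic and $u\in\dom$.
\begin{enumerate}
\item[(i)] If $x\in u^\star$ and $r(x)\le0$, then $f(x)\le R_{f,r}(u)$.
\item[(ii)] If $u$ is proper, then $R_{f,r}(u)$ is the infimum of $\eta$ over
all $\eta\in\rr$, $\lambda\ge0$, $\mu\ge0$ such that
\begin{equation}\label{eq:sdp}
M\Big(f-\eta+\sum_{q:\,u(q)<+\infty}\lambda(q)\big(u(q)-q\big)-\mu r\Big)
\preceq0 ,
\end{equation}
where $\preceq0$ means negative semi-definite and $\inf\emptyset=+\infty$.
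\end{enumerate}
\end{lem}

\begin{proof}
(i) Here $u$ is proper, and \eqref{eq:cert} at $x$ gives $f(x)\le\ell(u)$ for
every certificate $\ell$.

(ii) Only certificates of finite value matter in~\eqref{eq:env}. They have $c$
finite and $\lambda(q)=0$ wherever $u(q)=+\infty$. Take $\eta=\ell(u)$ as a
variable in place of $c$. Then \eqref{eq:cert} says that the argument $g$ of $M$
in~\eqref{eq:sdp} is non-positive on $\rd$. This is equivalent to
$M(g)\preceq0$, because the quadratic form of $M(g)$ equals $t^2g(y/t)$ at every
vector $(t,y)\in\rr\times\rd$ with $t\ne0$, and these vectors are dense.
\end{proof}

As $M$ is linear, (ii) is a semi-definite program. It is Shor's program, as
written in \cite[(3.13)]{AGG12}.

\subsection{Abstraction of assignments, tests and loops}\label{sec:prog}

A program with $d$ variables and $n$ control points has a collecting semantics
$F$, a monotone map on $n$-tuples $X$ of subsets of $\rd$. Its abstraction is
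$\FS(v)=F(v^\star)^\dagger$, for $v\in\dom^n$. The table lists the three kinds
of control point and defines the relaxed functional $\FR$ of~\cite{AGG12}. The
data $I,T,r,j,j'$ depend on the point $i$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
\text{point }i& F_i(X)&\FR_i(v)\\ \hline
\text{input}& I& I^\dagger\\
\text{guarded assignment}& T(X_j\cap\{r\le0\})& p\mapsto R_{p\circ T,\,r}(v_j)\\
\text{join (e.g.\ a loop head)}& X_j\cup X_{j'}&\max(v_j,v_{j'})
\end{array}
\]
We assume throughout that $r$ and all $p\circ T$, $p\in P$, are quadratic. This
covers affine assignments with affine or quadratic tests. As in~\cite{AGG12},
strict guards are replaced by non-strict ones, and the initial bounds
$I^\dagger$ are supplied with the program. A plain assignment is the case
$r\equiv-1$: then $\mu=0$ is optimal in \eqref{eq:def} and~\eqref{eq:sdp}, and
we recover \cite[(3.8), (3.9)]{AGG12}.

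\begin{thm}[{cf.\ \cite[Theorem~3.13]{AGG12}}]\label{thm:safe}
For a finite set of quadratic templates and a program as above, $\FR$ is
monotone and $\FS\le\FR$ on $\dom^n$. At a guarded assignment, $\FR_i(v)(p)$ is
the value of Shor's program~\eqref{eq:sdp} for $f=p\circ T$ and $u=v_j$ if $v_j$
is proper, and is $-\infty$ otherwise. Every postfixpoint $v$ of $\FR$ gives an
invariant: $\lfp F\subseteq v^\star$.
\end{thm}

\begin{proof}
Each entry in the last column of the table is monotone in $v$. Guarded
assignments are covered by Lemma~\ref{lem:shor}. At an input $\FS_i=\FR_i$, and
at a join $v_j^\star\cup v_{j'}^\star\subseteq\max(v_j,v_{j'})^\star$. Finally,
$\FR(v)\le v$ gives $\FS(v)\le v$, that is $F(v^\star)\subseteq v^\star$, and
Tarski's theorem applies.
\end{proof}

\section{Solving the relaxed equation}\label{sec:solve}

\subsection{Selection property}

A \emph{policy} $\pi$ chooses a certificate $\ell_{i,p}$ for $(p\circ T,r)$ at
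each guarded assignment $i$ and for each $p\in P$. We put
$F_i^\pi(v)(p)=\ell_{i,p}(v_j)$ at these points, and $F^\pi_i=\FR_i$ at the
others. Thus
\begin{equation}\label{eq:pol}
F^\pi\text{ is monotone}\qquad\text{and}\qquad\FR\le F^\pi .
\end{equation}

A \emph{Slater point} for $(u,r)$ is a point $x_0$ with $r(x_0)<0$ and
$q(x_0)<u(q)$ for all $q\in P$. We call $w\in\dom^n$ \emph{strictly feasible} if
$(w_j,r)$ has a Slater point at every guarded assignment.

\begin{lem}\label{lem:sel}
If $(u,r)$ has a Slater point, the infimum in~\eqref{eq:env} is attained. Hence,
for every strictly feasible $w$, some policy $\pi$ satisfies
$F^\pi(w)=\FR(w)$.
\end{lem}

\begin{proof}
If the infimum is $+\infty$, the certificate $(+\infty,0,0)$ attains it.
Otherwise fix a real $K>R_{f,r}(u)$. The certificates with $\ell(u)\le K$ have
$c$ finite and $\lambda(q)=0$ wherever $u(q)=+\infty$. In the remaining
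variables, $\ell(u)$ is linear, and these certificates form a non-empty
intersection of closed half-spaces. At the Slater point $x_0$, \eqref{eq:cert}
gives
\[
0\le\sum_{q}\lambda(q)\big(u(q)-q(x_0)\big)+\mu\big({-r(x_0)}\big)
\le\ell(u)-f(x_0)\le K-f(x_0).
\]
This bounds $\lambda$, $\mu$ and $\ell(u)$, and therefore $c$. So the set is
compact, and $\ell(u)$ has a minimum on it.
\end{proof}

The policies of~\cite{AGG12} are those in which each $c$ is as small as
\eqref{eq:cert} allows. Lowering $c$ does not increase $\ell(u)$, so
Lemma~\ref{lem:sel} and all that follows also hold for that class. No formula
for $c$ is required: a solution of~\eqref{eq:sdp} gives
$c=\eta-\sum_q\lambda(q)u(q)$.

\subsection{The closure step}

The \emph{relaxed closure} of $u\in\dom$ is defined by $C(u)(p)=R_{p,-1}(u)$. It
is Shor's relaxation of the exact hull. The map $C$ is monotone, and the
certificate $p\le p$ gives $C(u)\le u$. With Lemma~\ref{lem:shor}(i), this
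yields $C(u)^\star=u^\star$.

\begin{lem}\label{lem:clo}
If $\FR(v)\le v$ and $w=C(v)$ is strictly feasible, then $\FR(w)\le w$.
\end{lem}

\begin{proof}
Put $z=\FR(w)$, so that $z\le\FR(v)\le v$. At an input,
$I\subseteq v_i^\star=w_i^\star$, so $z_i\le w_i$. At a join,
$v_j,v_{j'}\le v_i$, and applying $C$ gives $w_j,w_{j'}\le w_i$.

At a guarded assignment, Lemma~\ref{lem:sel} gives for each $q\in P$ a
certificate $(c_q,\lambda_q,\mu_q)$ for $(q\circ T,r)$ whose value at $w_j$ is
$z_i(q)$. Since $w_j$ is proper, so are $z_i$ and $v_i\ge z_i$. Let $p\in P$ and
let $\ell=(c,\lambda,\mu)$ be any certificate for $(p,-1)$. Then
$p\le c+\sum_q\lambda(q)q$, and so
\[
p\circ T\le c+\sum_q\lambda(q)\,q\circ T
\le c+\sum_q\lambda(q)\Big(c_q+\sum_{q'}\lambda_q(q')\,q'+\mu_qr\Big).
\]
After expansion, this is a certificate for $(p\circ T,r)$ whose value at $w_j$
is $\ell(z_i)$. Hence $z_i(p)\le\ell(z_i)\le\ell(v_i)$. The infimum over $\ell$
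gives $z_i(p)\le w_i(p)$, by~\eqref{eq:env}.
\end{proof}

\subsection{Policy iteration algorithm}

The following is \cite[Algorithm~1]{AGG12} with the relaxed closure. As there,
the analysis assumes that each step is carried out exactly. Start from any
policy $\pi^0$ and repeat, for $k=0,1,\dots$:
\begin{enumerate}
\item[(a)] Let $v^k=\lfp F^{\pi^k}$ in $\dom^n$.
\item[(b)] Let $w^k=C(v^k)$.
\item[(c)] If $w^k$ is not strictly feasible, or if $\FR(w^k)=w^k$, return
$w^k$.
\item[(d)] Choose $\pi^{k+1}$ with $F^{\pi^{k+1}}(w^k)=\FR(w^k)$.
\end{enumerate}
Step (a) is possible by Tarski's theorem, and step (d) by Lemma~\ref{lem:sel}.
When $v^k$ is finite, it is the least point of the polyhedron
$\{v\text{ finite}\mid F^{\pi^k}(v)\le v\}$, so one linear program finds it.

\begin{thm}[{cf.\ \cite[Theorem~4.3]{AGG12}}]\label{thm:pi}
Under the assumptions of Theorem~\ref{thm:safe}, consider any run of this
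algorithm, or of its variant with $w^k=v^k$ in step (b).
\begin{enumerate}
\item[(1)] $\FR(v^k)\le v^k$; thus $\FR(v^k)<v^k$ unless $v^k$ is a fixpoint
of $\FR$.
\item[(2)] If the run does not stop at stage $k$, then
$v^{k+1}\le\FR(w^k)<w^k\le v^k$.
\item[(3)] The limit $v^\infty=\inf_kv^k$ satisfies $\FR(v^\infty)\le v^\infty$.
\end{enumerate}
Moreover, $(v^k)^\star=(w^k)^\star$ and $(v^\infty)^\star$ contain $\lfp F$.
\end{thm}

\begin{proof}
(1) By~\eqref{eq:pol}, $\FR(v^k)\le F^{\pi^k}(v^k)=v^k$.

(2) We have $\FR(w^k)\le w^k$, by (1) and Lemma~\ref{lem:clo}, or by (1) alone
if $w^k=v^k$. Equality would have stopped the run. So $G=F^{\pi^{k+1}}$
satisfies $G(w^k)=\FR(w^k)<w^k$. Tarski's theorem gives $v^{k+1}\le w^k$, and
then $v^{k+1}=G(v^{k+1})\le G(w^k)$.

(3) For every $k$, monotonicity and (1) give $\FR(v^\infty)\le v^k$.

The last assertion follows from Theorem~\ref{thm:safe} and
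$C(u)^\star=u^\star$.
\end{proof}

\begin{remark}
A convergence statement of the kind proved in \cite{Adj15,AGM15} follows at
once: if the run is infinite and all components of $v^\infty$ are proper, then
$v^\infty$ is a fixpoint. Indeed, (2) and~\eqref{eq:pol} give
$v^\infty\le F^\pi(v^k)$ for every $\pi$ and $k$. Sums, non-negative multiples
and maxima commute with decreasing limits in $\rr\cup\{+\infty\}$, so
$v^\infty\le F^\pi(v^\infty)$. By~\eqref{eq:env}, the infimum over $\pi$ gives
$v^\infty\le\FR(v^\infty)$.
\end{remark}

\subsection{The running example and the exact hull}

Suppose that step (b) takes the exact hull, $w^k=((v^k)^\star)^\dagger$.
Assertion (1) still holds, and $\inf_kv^k$ is still a postfixpoint, since those
proofs do not involve step (b). Strict decrease is lost.

\begin{prop}\label{prop:exact}
With the exact hull in step (b), for the program and templates of the
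introduction and any initial policy, the algorithm never stops and
$v^1=v^2=\cdots$.
\end{prop}

\begin{proof}
List the templates as $(x,-x,x^2)$. Point~1 is an input with
$I^\dagger=a:=(2,0,4)$. Point~2 is a guarded assignment with $j=1$, $T(x)=x$ and
$r(x)=x-1$. We claim that $\FR_2(v)=b:=(1,0,4)$ whenever $v_1=a$.

The certificates $x\le1+r$, $-x\le-x$ and $x^2\le x^2$ have values $1$, $0$ and
$4$ at $a$. The first two are optimal by Lemma~\ref{lem:shor}(i), applied at
$x=1$ and $x=0$. For the third, take any certificate
$x^2\le c+\lambda_1x-\lambda_2x+\lambda_3x^2+\mu(x-1)$ and average it over
$x=\pm2$:
\[
4\le c+4\lambda_3-\mu\le c+2\lambda_1+4\lambda_3=\ell(a).
\]
This proves the claim.

Since $a^\star=[0,2]$, we have $v^k_1=w^k_1=a$ for all $k$. So $w^k$ is strictly
feasible, with Slater point $1/2$, and $\FR(w^k)=(a,b)$. The vector $b$ is not
of the form $X^\dagger$, because $X\subseteq b^\star=[0,1]$ forces
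$X^\dagger(x^2)\le1$. Hence $w^k_2\ne b$, and the run never stops. Finally,
$F_2^{\pi^{k+1}}(v)$ depends only on $v_1$, so step (d) gives $v^{k+1}=(a,b)$
for all $k\ge0$.
\end{proof}

\section{Conclusion}

For finitely many quadratic templates, both theorems follow from
inequality~\eqref{eq:cert}, provided that the closure step is relaxed or
omitted. The relaxed closure preserves strictly feasible postfixpoints because
it is built from the same certificates as $\FR$, and certificates compose. The
exact hull can discover bounds that no certificate for the preceding statement
reproduces, and the iteration may then stall.

We used that the functions are quadratic only in Lemma~\ref{lem:shor}(ii).
Safety and Theorem~\ref{thm:pi} therefore hold for any finite set of real-valued
templates, any real-valued guards and any assignments. The quadratic hypothesis
is what makes the search for a certificate a semi-definite program.

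\end{document}
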